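# Minimax Estimation and Inference for High-Dimensional Vector Autoregression with Measurement Error of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sparse vector autoregression observed in white noise, with the innovation variance and the noise variance both unknown. The available guarantee for this model concerns a sparse EM algorithm, and requires a good starting value and contraction of the EM map. We give a polynomial-time estimator that requires neither, and we prove matching lower bounds. For $p$ series of length $T$ with row sparsity $s$ polynomially below $\sqrt p$, the minimax error for the transition matrix is $T^{-1/4}+\sqrt{s\log p/T}$, both entrywise and in the row-wise Euclidean norm. We determine how this error falls as the signal grows. For sufficiently sparse networks with signal in a fixed fraction of the rows, the minimax error for the variances is $(pT)^{-1/2}+T^{-1}$. The estimator also yields global and simultaneous tests for zero entries that remain valid when the variances are not identified.

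## 1 Introduction

This article concerns a high-dimensional vector autoregression (VAR) observed through noise. The data $y_1,\dots,y_T\in\mathbb R^p$ follow
$$
y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t. \tag{1}
$$
The latent series $x_t$ is stationary, $A$ is sparse, and the vectors $\epsilon_t\sim N(0,uI)$ and $\eta_t\sim N(0,wI)$ are all independent. The whole parameter $\Theta=(A,w,u)$ is unknown. We write $v=u+w$.

The model arises in brain connectivity studies, where $A$ describes directed influences between regions whose activity is recorded with error. The goals are to estimate $\Theta$ and, for a given matrix $A_0$ and index set $\mathcal S$, to test
$$
H_{0;ij}:\ A_{ij}=A_{0,ij},\qquad (i,j)\in\mathcal S, \tag{2}
$$
either jointly or one by one.

Sparse VAR estimation without measurement error is well understood (Basu and Michailidis, 2015; Han et al., 2015). Noisy or incomplete observations were treated by Loh and Wainwright (2012), Jalali and Willett (2018), Dalle and De Castro (2021) and Ruwanpathirana et al. (2026), whose guarantees take the noise level or the sampling probability as known. Unknown noise variances are classical in fixed dimension (Pagano, 1974; Guidorzi et al., 2008). So is weak identification in the related ARMA(1,1) model (Andrews and Cheng, 2012).

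The closest work is Lyu, Kang and Li (2023), henceforth LKL. To our knowledge, their Theorem 1 is the best available guarantee for model (1) in high dimension with both variances unknown. It bounds the error of a sparse EM algorithm by multiples of $\sqrt{\log p/T}$ for the entries of $A$ and $\sqrt{\log p/(pT)}$ for $u$. The algorithm must start in a neighborhood of the truth on which four assumptions hold, including coordinatewise contraction and weak sparsity of every population update. These assumptions are not verified there for any class of parameters. Some restriction is unavoidable, since at $A=0$ the law of the data depends on $(u,w)$ only through $v$.

Our method has two ingredients. The first is a scan over trial values of $u$, as in the Frisch scheme (Guidorzi et al., 2008), with a noise-corrected Dantzig selector at each value (Candès and Tao, 2007; Han et al., 2015; Dalle and De Castro, 2021). The second is a pair of new estimating equations for $u$. One contrasts strong rows of $A$ with weak rows, and the other applies when many rows have comparable strength. Up to a small error, each is positive to the left of the truth and changes sign there, so no starting value is needed.

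We obtain three results. First, we bound the estimation error at every stable, weakly sparse parameter, without any of the four assumptions of LKL. One row with norm bounded away from zero suffices to recover their rates for $A$, with smaller factors.

Second, we prove matching lower bounds. They give the exact price of unknown variances, and show that the benefit of a large $p$ for variance estimation stops at $1/T$.

Third, we show that the test statistic of LKL, computed from our estimates, gives valid tests of zero entries without any identification condition.

We use the following notation. The vector $a_i$ is the $i$th row of $A$, and $e_i$ is the $i$th coordinate vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The largest Euclidean and $\ell_1$ norms of a row are $\|\cdot\|_{r,2}$ and $\|\cdot\|_{l_\infty}$. We put $\langle M,N\rangle=\operatorname{tr}(M^\top N)$ and
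$$
L=\log(p\vee T),\qquad \lambda=\sqrt{L/T},\qquad \delta=\sqrt s\,\lambda .
$$
The numbers $\rho\in(0,1)$, $K\ge4$ and $c_0\ge1$ are fixed. Positive constants $c,C$ depend only on quantities declared fixed, and may change between occurrences.

Section 2 gives the estimator and its upper and lower bounds. Sections 3 and 4 treat testing, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Sparse Moment Estimation

### 2.1 Estimation algorithm

Let $\mathcal P_0$ be the set of parameters with $\|A\|_2\le\rho$, $1/K\le w\le K$ and $0\le u\le K$. For an integer $s\ge1$, define
$$
\mathcal P(s)=\Big\{\Theta\in\mathcal P_0:\ \max_i\sum_j\min(1,|A_{ij}|/\lambda)\le s\Big\}.
$$
This is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014). It covers rows with $s$ nonzero entries. It also covers rows with $\sum_j|A_{ij}|^q\le r_q$, for $q\in[0,1]$ and $s\ge r_q\lambda^{-q}$.

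The latent covariance and the observed autocovariances are
$$
\Sigma=w\sum_{k\ge0}A^k(A^\top)^k,\qquad \Gamma_h=\mathbb E\,y_{t+h}y_t^\top=A^h\Sigma+u\mathbf 1_{\{h=0\}}I .
$$
Cut the series into eleven consecutive segments of length $\lfloor T/11\rfloor$, and call the odd-numbered ones blocks 1 to 6. On any stretch of data, relabeled $y_1,\dots,y_{n+2}$, put
$$
\hat\Gamma_h=\frac1n\sum_{t=1}^ny_{t+h}y_t^\top,\qquad 
\hat G(M)=\frac1n\sum_{t=1}^n(y_{t+2}-My_{t+1})(y_{t+1}-My_t)^\top .
$$
Let $\mathcal U=\{0,K/T,2K/T,\dots,K\}$. The *first crossing* of a function $\psi$ is the smallest $z\in\mathcal U$ with $\psi(z)\le0$, or $K$ if there is none. The algorithm uses a large constant $C_1$, a small constant $\kappa$, and a confidence parameter $\tau$. Set
$$
\zeta_m=\sqrt{\tau/(mT)}+\delta^2,\qquad 1\le m\le p .
$$

**Algorithm 1.**

1. *Candidates, from block 1.* Soft-threshold the entries of $\hat\Gamma_1^\top e_i$ at $C_1\lambda$. Let $b_i$ be the smaller of $1$ and $K$ times the Euclidean norm of the result. For each $g\in\mathcal U$, solve
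$$
\min\|\theta\|_1\quad\text{subject to}\quad\|\hat\Gamma_1^\top e_i-(\hat\Gamma_0-gI)\theta\|_\infty\le C_1\lambda, \tag{3}
$$
returning $0$ if it is infeasible. Keep the $s$ entries of largest magnitude, and project onto the Euclidean ball of radius $b_i$. Call the result $\theta_{i,g}$.

2. *Profiles, from block 2.* Put
$$
\ell_i(\theta,z)=(\hat\Gamma_0)_{ii}-2e_i^\top\hat\Gamma_1\theta+\theta^\top(\hat\Gamma_0-zI)\theta,\qquad 
\phi_i(z)=\min_{g\in\mathcal U}\ell_i(\theta_{i,g},z).
$$

3. *Estimating equation.* Sort $b_{(1)}\ge\dots\ge b_{(p)}$, and let $\hat m$ maximize $b_{(m)}^2/\zeta_m$. If $b_{(\lceil p/2\rceil)}\le\kappa b_{(\hat m)}$, use the *row contrast*
$$
\psi(z)=\frac1{|\mathcal I_+|}\sum_{i\in\mathcal I_+}\phi_i(z)-\frac1{|\mathcal I_-|}\sum_{i\in\mathcal I_-}\phi_i(z).
$$
Here $\mathcal I_+$ holds the rows ranked $1,\dots,\hat m$, and $\mathcal I_-$ holds those ranked $\lceil p/2\rceil,\dots,p$. Otherwise use the *matrix contrast* defined below, on blocks 3 and 4.

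4. *Output.* Let $\hat u$ be the first crossing of $\psi$, and let $\hat v=p^{-1}\sum_i\phi_i(\hat u)$. Let $\hat w$ be the point of $[1/K,K]$ nearest to $\hat v-\hat u$. The $i$th row of $\hat A$ is a candidate attaining $\phi_i(\hat u)$. Its debiased version, with $\hat G$ from block 2, is
$$
\hat A^{d}=\{\hat G(\hat A)+\hat v\hat A\}/\hat w .
$$

The debiasing step adapts the residual autocovariance construction of LKL.

The matrix contrast needs a pilot $\tilde\Theta\in\mathcal P_0$. Let $A_g$ be the matrix with rows $\theta_{i,g}$, after its singular values are clipped at $\rho$. Algorithm 1 takes the triple $(A_g,w',g)$, with $g\in\mathcal U$ and $w'\in\mathcal U\cap[1/K,K]$, whose autocovariances minimize $\sum_{h=0}^1\|\hat\Gamma_h-\Gamma_h(A_g,w',g)\|_F^2$ on block 2.

To motivate the contrast, write $M^{[0]}=M^\top$, $M^{[2]}=M$ and $S=\Gamma_0-zI$. When $S$ is positive definite, define
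$$
R_h(z)=\Gamma_h-\Gamma_1S^{-1}\Gamma_1^{[h]},\qquad h\in\{0,2\}.
$$
Then $R_0(u)=vI$, $R_2(u)=0$, and
$$
R_h(z)-R_h(u)=(u-z)\,\Gamma_1N\Gamma_1^{[h]},\qquad N=\Sigma^{-1}S^{-1}. \tag{4}
$$
The matrix $N$ is symmetric and positive definite, because $\Sigma$ and $S$ commute. We seek a weight $W$ that annihilates $R_h(u)$ and makes the slope in (4) positive for every well-conditioned $N$.

Let $\tilde\Gamma_h=\Gamma_h(\tilde\Theta)$, $B=\tilde\Gamma_1$ and $\bar d^2=\|B\|_F^2/p$. Form $B_+$ by setting to zero the singular values of $B$ that are at most $\kappa\bar d$, and let $k_0$ be their number. Let $B_+^\dagger$ be the Moore–Penrose inverse of $B_+$, and let $\Pi=I-B_+B_+^\dagger$. Choose
$$
(h,W)=\begin{cases}\big(0,\ I/p-\Pi/k_0\big)&\text{if }k_0\ge\kappa^2p,\\[2pt]
\big(2,\ \bar d^2p^{-1}(B_+^\dagger B_+^\dagger)^\top\big)&\text{otherwise.}\end{cases} \tag{5}
$$
Raise every eigenvalue of $\tilde\Gamma_0-zI$ below $1/(2K)$ to $1/(2K)$, and let $\Omega$ be the inverse of the result. Put $P=B\Omega$ and $Q=\Omega B^{[h]}$. With hats and checks marking sample versions from two different blocks, the matrix contrast is $\psi(z)=\langle W,\hat R_h(z)\rangle$, where
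$$
\hat R_h(z)=\hat\Gamma_h-P\hat\Gamma_1^{[h]}-\hat\Gamma_1Q+P\hat SQ-(\hat\Gamma_1-P\hat S)\,\Omega\,(\check\Gamma_1^{[h]}-\check SQ). \tag{6}
$$
The last term is a second-order bias correction in the spirit of Robins et al. (2008). In total, the algorithm uses $p(T+1)$ linear programs and polynomially many standard matrix operations.

### 2.2 Estimation error

Let $\mu_1\ge\dots\ge\mu_p$ be the ordered values of $\|a_i\|_2$. The strength of identification enters through
$$
r_*=\min\Big\{1,\ \min_{1\le m\le p}\frac{\zeta_m}{\mu_m^2}\Big\}.
$$

**Theorem 1.** *Assume that*

(a) *$\Theta\in\mathcal P(s)$;*

(b) *$2\le\tau\le c_0L$, and $C_1$ and $1/\kappa$ are sufficiently large constants;*

(c) *$sL\le cT$ for a sufficiently small constant $c$.*

*Then, with probability at least $1-Ce^{-\tau}$,*
$$
\begin{aligned}
|\hat u-u|+|\hat w-w|&\le Cr_*,\\
|\hat v-v|&\le C\min(r_*,\zeta_1),\\
\|\hat A^d-A\|_{\max}&\le C(\lambda+\delta^2+\mu_1r_*),\\
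\|\hat A-A\|_{r,2}&\le C(\delta+\mu_1r_*),\\
\|\hat A-A\|_{l_\infty}&\le C\sqrt s\,(\delta+\mu_1r_*).
\end{aligned}
$$

The algorithm does not know the $\mu_m$, and the theorem allows $A=0$ and $u=0$. Since
$$
\mu_1^2r_*\le\zeta_1,\qquad \mu_1r_*\le\min(\sqrt{\zeta_1},\ \zeta_1/\mu_1), \tag{7}
$$
the transition matrix can be estimated even where the variances cannot.

To compare with LKL, take their regime $T\le p^2$. Their assumptions imply $\sum_j|A_{ij}|^q\le r_q$ and $\|A\|_{l_\infty}\le r_1$. Their bounds in the three matrix norms above are at least of order
$$
\Lambda\lambda,\qquad \sqrt{r_q}\,(\Lambda\lambda)^{1-q/2},\qquad r_q(\Lambda\lambda)^{1-q},\qquad\text{where }\Lambda=(r_1\vee1)\|\Sigma^{-1}\|_{l_\infty}.
$$
Take $s=\lceil\min(r_q\lambda^{-q},r_1/\lambda)\rceil$, and suppose only that $\mu_1$ is bounded away from zero. Theorem 1 then gives the last two bounds without the possibly divergent factor $\Lambda$. Its entrywise bound is $O\{(r_1\vee1)\lambda\}$ in general, and $O(\lambda)$ when $s\lambda=O(1)$.

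When many rows carry signal and the columns are sparse too, a second pass improves the variance estimates. Fix $a_0\in(0,\rho/4]$. Let $\mathcal Q(s,a_0)$ consist of the $\Theta\in\mathcal P_0$ for which $\|A\|_F^2\ge a_0^2p$ and every row and column of $A$ has at most $s$ nonzero entries.

Hard-threshold $\hat A^d$ at $C_2\lambda$, for a large constant $C_2$, and clip its singular values at $\rho$. Use this matrix with $(\hat w,\hat u)$ as the pilot of a matrix contrast on blocks 5 and 6. Let $\bar u$ be the first crossing, and put $\bar w=p^{-1}\operatorname{tr}\hat R_0(\bar u)-\bar u$.

**Theorem 2.** *Assume conditions (b) and (c) of Theorem 1, $\Theta\in\mathcal Q(s,a_0)$, and $s^4L^3\le T$. Then, with probability at least $1-Ce^{-\tau}$,*
$$
|\bar u-u|+|\bar w-w|\le C\Big(\sqrt{\frac{\tau}{pT}}+\frac\tau T\Big).
$$

### 2.3 Minimax optimality

We begin with an obstruction that is present at every transition matrix.

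**Proposition 1.** *Let $\Theta\in\mathcal P(s)$ with $w\le K/2$ and $u\ge1/K$. For a small constant $c$, put*
$$
\vartheta=c\min\Big\{1,\frac1{\sqrt T\,\|AA^\top\|_F}\Big\},\qquad 
\Theta'=\Big(\frac A{1+\vartheta},\ (1+\vartheta)w,\ u-\vartheta w\Big).
$$
*Then $\Theta'\in\mathcal P(s)$, and the laws of the data under $\Theta$ and $\Theta'$ are within total variation distance $1/4$.*

Consequently no method, including EM from a fixed start, attains the variance rate $\sqrt{\log p/(pT)}$ at both points unless $\|AA^\top\|_F^2$ is at least of order $p/\log p$.

Define the *minimax error* over a class as the infimum of the radii $d$ for which some estimator has error at most $d$ with probability at least $3/4$ at every parameter of the class. Let
$$
\mathcal P(s,m,a)=\{\Theta\in\mathcal P(s):\mu_m\ge a\}.
$$

**Theorem 3.** *Fix $c_1\in(0,1/2)$. Assume $T\le p^2$, $s\ge2$, $0\le a\le\rho/4$, and $sL\le cT$ for a sufficiently small $c$. Up to constant factors, the minimax errors are as follows.*

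(i) *If $ms\le p^{1/2-c_1}$, the minimax error for each of $u$ and $w$ over $\mathcal P(s,m,a)$ is*
$$
\min\Big\{1,\ \frac1{a^2}\Big(\frac1{\sqrt{mT}}+\frac{s\log p}T\Big)\Big\}.
$$

(ii) *If $s\le p^{1/2-c_1}$, put $\zeta=T^{-1/2}+s\log p/T$ and $\omega=\min(\sqrt\zeta,\zeta/a)$. The minimax errors for $A$ over $\mathcal P(s,1,a)$ in the norms $\|\cdot\|_{\max}$, $\|\cdot\|_{r,2}$ and $\|\cdot\|_{l_\infty}$ are, respectively,*
$$
\sqrt{\frac{\log p}T}+\omega,\qquad \sqrt{\frac{s\log p}T}+\omega,\qquad s\sqrt{\frac{\log p}T}+\sqrt s\,\omega .
$$

(iii) *If $s^4L^3\le T$, the minimax error for each of $u$ and $w$ over $\mathcal Q(s,a_0)$ is $(pT)^{-1/2}+T^{-1}$.*

At $a=0$, part (ii) gives $T^{-1/4}+\sqrt{s\log p/T}$ in the first two norms. With known variances, the proof of Theorem 1 gives the entrywise bound $C(\lambda+\delta^2)$. Not knowing two scalars can therefore cost a polynomial factor in $T$. Part (iii) improves the rate $\sqrt{\log p/(pT)}$ when $p\ll T\log p$. It also shows that this rate is unattainable over $\mathcal Q(s,a_0)$ when $p\gg T\log p$.

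## 3 Test Statistics

The tests of LKL require variance estimates with error $o_p\{(T\log p)^{-1/2}\}$. By Proposition 1, this cannot hold uniformly near a matrix with $\|AA^\top\|_F^2=O(\log p)$, and in particular near $A=0$. We show that for zero hypotheses the requirement can be dropped.

Run Algorithm 1 with $\tau=L$. In this section and the next, compute $\hat G$ from the whole series, so that $n=T-2$. Apart from the centering of residuals, the following statistic and variance formula are those of LKL:
$$
H_{ij}=\frac{\sqrt n\,\{\hat G(\hat A)_{ij}+\hat v\hat A_{ij}-\hat wA_{0,ij}\}}{\hat\sigma_{ij}},
$$
$$
\sigma_{ij}^2=(v+u\|a_i\|_2^2)(v+u\|a_j\|_2^2)+u^2(A_{ij}^2+2A_{ii}A_{jj}).
$$
Here $\hat\sigma_{ij}^2$ substitutes $(\hat A,\hat u,\hat v)$, and we set $H_{ij}=0$ if it is not positive. The oracle version of the statistic is
$$
H^\circ_{ij}=\sqrt n\,\{\hat G(A)_{ij}+uA_{ij}\}/\sigma_{ij}.
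$$

**Theorem 4.** *Consider any sequence of problems with $T\to\infty$ such that*

(a) *$\Theta\in\mathcal P(s)$ and $sL^{5/2}=o(\sqrt T)$;*

(b) *$r_*\max_{(i,j)\in\mathcal S}|A_{0,ij}|=o\{(TL)^{-1/2}\}$.*

*Then, on an event of probability at least $1-C/(p\vee T)$, uniformly over $\mathcal S$,*
$$
H_{ij}=H^\circ_{ij}+\{1+o(1)\}\frac{\sqrt n\,w\,(A_{ij}-A_{0,ij})}{\sigma_{ij}}+o(L^{-1/2}).
$$

Condition (b) is empty when $A_0=0$.

## 4 Transition Matrix Inference

Let $\pi_{ij}=2\{1-\Phi(|H_{ij}|)\}$, with $\Phi$ the standard normal distribution function, and fix $\alpha\in(0,1)$. The global test rejects when $\min_{\mathcal S}\pi_{ij}\le\alpha/|\mathcal S|$.

For simultaneous testing we use the rule of Benjamini and Yekutieli (2001). Put $t_0=\alpha/(|\mathcal S|\sum_{k\le|\mathcal S|}k^{-1})$. The rule rejects the $\hat k$ smallest $p$-values, where $\hat k$ is the largest $k$ with $\pi_{(k)}\le kt_0$, or $0$ if there is none.

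**Theorem 5.** *Under the conditions of Theorem 4, the following hold.*

(i) *If all hypotheses in (2) are true, the global test rejects with probability at most $\alpha+o(1)$.*

(ii) *Its power tends to one if $|\mathcal S|\to\infty$ and, for some fixed $c_2>\sqrt2$,*
$$
\max_{\mathcal S}\,w|A_{ij}-A_{0,ij}|/\sigma_{ij}\ge c_2\sqrt{\log|\mathcal S|/T}.
$$

(iii) *The false discovery rate of the simultaneous test is at most $\alpha+o(1)$.*

Part (iii) needs no assumption on the number of alternatives or on the correlations between the statistics. In exchange, the rule is more conservative than that of LKL, who obtain an exact limiting false discovery rate under such assumptions.

## 5 Discussion

Stability, bounded variances and row sparsity suffice for estimation in model (1) and for testing its zero pattern. In the regimes of Theorem 3, the cost of unknown variances is determined by the number and size of the strong rows of $A$.

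Some limitations remain. The algorithm takes $s$, $\rho$ and $K$ as inputs. Its sample splitting affects constants, and we have not studied its numerical performance. We make no claim about the convergence of EM itself. Finally, for $p^{1/2-c_1}/s<m\le p/3$, our arguments only place the second term of the variance rate in Theorem 3(i) between $1/T$ and $s\log p/T$.

## Appendix: Proofs

### A.1 Preliminaries

Put $K_1=K/(1-\rho^2)$, so that $I/K\preceq\Sigma\preceq K_1I$. The spectral density of $y_t$, multiplied by $2\pi$, has eigenvalues between $1/(4K)$ and $K+K/(1-\rho)^2$. The same bounds therefore hold for the covariance matrix of any stacked stretch of observations.

Telescoping the powers in the series for $\Sigma$ gives
$$
\|\Gamma_h(\Theta)-\Gamma_h(\Theta')\|\le C\{\|A-A'\|+(|w-w'|+|u-u'|)\|I\|\} \tag{8}
$$
for $\Theta,\Theta'\in\mathcal P_0$ and $h\le1$, in either the Frobenius or the spectral norm.

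**Lemma 1.** *Let $F=n^{-1}\sum_{t=1}^n(y_{t+j}y_{t+k}^\top-\mathbb E\,y_{t+j}y_{t+k}^\top)$ with $j,k\in\{0,1,2\}$. For deterministic $M$ and $2\le q\le n$,*
$$
\|\langle M,F\rangle\|_{L^q}\le C\|M\|_F\sqrt{q/n}.
$$
*Hence $|\langle M,F\rangle|\le C\|M\|_F\sqrt{q/n}$ with probability at least $1-e^{-q}$.*

*Proof.* The variable is a centered quadratic form in the stacked observations. Its matrix has Frobenius norm $\|M\|_F/\sqrt n$ and spectral norm $\|M\|_2/n$. Diagonalizing writes it as $\sum_l\nu_l(X_l^2-1)$, with independent standard normal $X_l$ and
$$
\|\nu\|_2\le C\|M\|_F/\sqrt n,\qquad \|\nu\|_\infty\le C\|M\|_2/n .
$$
Bernstein's inequality bounds its $L^q$ norm by $C(\sqrt q\|\nu\|_2+q\|\nu\|_\infty)$. The tail bound follows from Markov's inequality. ∎

Taking $q=CL$ gives the bound $C\lambda\|M\|_F$ simultaneously for polynomially many (in $p\vee T$) matrices $M$, with probability at least $1-e^{-c_0L}$. We refer to this as the union bound.

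**Lemma 2.** *The joint law of the six blocks is within total variation distance $e^{-c_0L}$ of the product of their laws.*

*Proof.* Let $j=\lfloor T/11\rfloor+1$. By the chain rule, the Markov property and data processing, the Kullback–Leibler divergence is at most five times the mutual information of $x_0$ and $x_j$. That information is
$$
-\tfrac12\log\det\{I-\Sigma^{-1/2}A^j\Sigma(A^\top)^j\Sigma^{-1/2}\}\le Cp\rho^{2j}.
$$
Now use Pinsker's inequality and $L\le cT$. ∎

We may thus treat the blocks as independent in the proofs of Theorems 1 and 2. Put $\mathcal Z=[0,\min\{K,u+1/(2K)\}]$.

**Lemma 3.** *Suppose $|\psi(z)-(u-z)\gamma(z)|\le E$ and $\gamma(z)\ge\gamma_0>0$ on $\mathcal Z$. Then the first crossing of $\psi$ is within $2K^2(E/\gamma_0+K/T)$ of $u$.*

*Proof.* Let $d=E/\gamma_0$. If $d+K/T>1/(2K)$, the claimed bound exceeds $K$. Otherwise, on $\mathcal Z$, $\psi$ is positive below $u-d$ and nonpositive from $u+d$ on. Either $u+d>K$, or $\mathcal Z$ contains a grid point in $[u+d,u+d+K/T]$. In both cases the first crossing lies in $[u-d,u+d+K/T]$. ∎

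### A.2 Candidates and profiles

Let $g^\circ$ be a grid point nearest to $u$. Write $\theta_i^\circ=\theta_{i,g^\circ}$ and $K_2=KK_1$. On each block, write $F_h=\hat\Gamma_h-\Gamma_h$. For a given row, let $\mathcal J=\{j:|A_{ij}|\ge\lambda\}$. The definition of $\mathcal P(s)$ gives
$$
|\mathcal J|\le s,\qquad\|(a_i)_{\mathcal J^c}\|_1\le s\lambda,\qquad\|(a_i)_{\mathcal J^c}\|_2\le\delta. \tag{9}
$$

**Lemma 4.** *With probability at least $1-Ce^{-c_0L}$, for all $i$,*
$$
\|a_i\|_2-C\delta\le b_i\le K_2\|a_i\|_2,\qquad \|\theta_i^\circ-a_i\|_2\le C\delta .
$$

*Proof.* By the union bound, $\|F_1\|_{\max}\le C_1\lambda$, and every $a_i$ is feasible in (3) at $g^\circ$.

The soft-thresholded vector is then dominated entrywise by $\Gamma_1^\top e_i=\Sigma a_i$, which gives the upper bound on $b_i$. Its norm is at least
$$
\|(\Sigma a_i)_{\mathcal J}\|_2-2C_1\delta\ \ge\ \|(a_i)_{\mathcal J}\|_2/K-K_1\delta-2C_1\delta,
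$$
which gives the lower bound.

For the candidates we use the restricted eigenvalue argument of Loh and Wainwright (2012). Let $k=\lfloor c'/\lambda^2\rfloor$ for a small constant $c'$. Apply Lemma 1 with $q=CkL$ to $1/4$-nets of the $2k$-sparse unit vectors, which have at most $(9p)^{2k}$ points in total. All principal submatrices of $F_0$ of order at most $2k$ then have spectral norm at most $1/(8K)$.

Split any $f\in\mathbb R^p$ into groups of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|f\|_2+\|f\|_1/\sqrt k$. Hence $|f^\top F_0f|\le(\|f\|_2+\|f\|_1/\sqrt k)^2/(8K)$, and
$$
f^\top(\hat\Gamma_0-g^\circ I)f\ge\|f\|_2^2/(2K)-C\lambda^2\|f\|_1^2 .
$$

Now let $f$ be the solution of (3) at $g^\circ$, minus $a_i$. Feasibility bounds the left side by $2C_1\lambda\|f\|_1$. Minimality and (9) give $\|f\|_1\le2\sqrt s\|f\|_2+2s\lambda$. Since $s\lambda^2$ is small, these inequalities imply $\|f\|_2\le C\delta$.

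Keeping the $s$ largest entries at most doubles the distance to the $s$-sparse vector $(a_i)_{\mathcal J}$. The final projection is nonexpansive and moves $a_i$ by at most $C\delta$. ∎

**Lemma 5.** *Condition on block 1 and on the event of Lemma 4. On block 2, let $Z_i=(F_0)_{ii}-2e_i^\top F_1a_i+a_i^\top F_0a_i$. Put $K_3=\max(K_2^2,1+2K^2)$. With probability at least $1-Ce^{-c_0L}$, for all $i$ and all $z\in[0,K]$,*
$$
\big|\phi_i(z)-v-Z_i-(u-z)\gamma_i(z)\|a_i\|_2^2\big|\le C\delta^2\quad\text{for some }\gamma_i(z)\in[1/K_3,K_3], \tag{10}
$$
*and any candidate $\theta$ attaining $\phi_i(z)$ satisfies*
$$
\|\theta-a_i\|_2\le C(\delta+|u-z|\,\|a_i\|_2). \tag{11}
$$
*Also, for any diagonal matrix $M$ determined by block 1, with probability at least $1-Ce^{-\tau}$,*
$$
\Big|\sum_iM_{ii}Z_i\Big|\le C\|M\|_F\sqrt{\tau/T}. \tag{12}
$$

*Proof.* Since $\Sigma_{ii}=w+a_i^\top\Sigma a_i$,
$$
\ell_i(\theta,z)=v+Z_i+(u-z)\|\theta\|_2^2+(\theta-a_i)^\top\Sigma(\theta-a_i)+(\theta-a_i)^\top\{F_0(\theta+a_i)-2F_1^\top e_i\}.
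$$
By the union bound, the last term is at most $C\lambda\|\theta-a_i\|_2$ in magnitude, for all candidates. Therefore
$$
\frac{\|\theta-a_i\|_2^2}{2K}-C\lambda^2\le\ell_i(\theta,z)-v-Z_i-(u-z)\|\theta\|_2^2\le C\|\theta-a_i\|_2^2+C\lambda^2 . \tag{13}
$$

Write $d=u-z$. All candidates have norm at most $K_2\|a_i\|_2$, and $\|\theta_i^\circ\|_2^2\ge\|a_i\|_2^2/2-C\delta^2$. Evaluating (13) at $\theta^\circ_i$ gives
$$
\phi_i(z)-v-Z_i\le d\|\theta_i^\circ\|_2^2+C\delta^2 .
$$
If $d<0$, (13) also gives the lower bound $dK_2^2\|a_i\|_2^2-C\lambda^2$. If $d\ge0$, the lower bound comes from
$$
\min_{\theta\in\mathbb R^p}\Big\{\frac{\|\theta-a_i\|_2^2}{2K}+d\|\theta\|_2^2\Big\}=\frac{d\,\|a_i\|_2^2}{1+2Kd}.
$$
Together these prove (10).

Comparing a minimizing candidate $\theta$ with $\theta_i^\circ$ in (13) gives
$$
\frac{\|\theta-a_i\|_2^2}{2K}\le C\delta^2+d(\|\theta_i^\circ\|_2^2-\|\theta\|_2^2)\le C\delta^2+2K_2|d|\,\|a_i\|_2(\|\theta-a_i\|_2+C\delta),
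$$
which proves (11). Finally, $\sum_iM_{ii}Z_i=\langle M+A^\top MA,F_0\rangle-2\langle MA,F_1\rangle$, so (12) follows from Lemma 1. ∎

### A.3 The matrix contrast

Let $\bar\mu^2=\|A\|_F^2/p$. For a pilot $\tilde\Theta\in\mathcal P_0$, define
$$
\Delta_F=p^{-1/2}\max_{h\le1}\|\tilde\Gamma_h-\Gamma_h\|_F,\qquad 
\Delta_2=\|\tilde\Gamma_0-\Gamma_0\|_2,\qquad 
\bar\Delta=\sqrt{\frac\tau{pT}}+\frac\tau T+\Delta_F^2\Delta_2 .
$$

**Lemma 6.** *Let the pilot be fixed, with $\bar\mu>0$ and $\Delta_F\le c\bar\mu$. With probability at least $1-2e^{-\tau}$, the first crossing $\hat z$ of the matrix contrast satisfies*
$$
|\hat z-u|\le C\bar\Delta/\bar\mu^2 .
$$
*If also $\bar\Delta\le c\bar\mu^2$, then on the same event $|p^{-1}\operatorname{tr}\hat R_0(\hat z)-v|\le C\bar\Delta$.*

*Proof.* Throughout, $z\in\mathcal Z$, so $S\succeq I/(2K)$. The eigenvalues of $N$ in (4) then lie in $[n_-,n_+]$, where $n_-=1/\{K_1(K_1+K)\}$ and $n_+=2K^2$. We require $\kappa^2\le n_-/(4n_+)$. In both cases of (5), $\|W\|_2\le1/(\kappa^2p)$ and $\langle W,R_h(u)\rangle=0$.

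*Step 1: slope.* If $h=0$, then
$$
\langle W,BNB^\top\rangle\ge n_-\bar d^2-n_+\kappa^2\bar d^2\ge n_-\bar d^2/2 .
$$
If $h=2$, then $BB_+^\dagger$ and $B_+^\dagger B$ are orthogonal projections of rank $p-k_0$. Their product differs from $I$ by at most $2k_0$ in nuclear norm. Hence
$$
\langle W,BNB\rangle=\frac{\bar d^2}p\operatorname{tr}(BB_+^\dagger B_+^\dagger BN)\ge\frac{\bar d^2}p(pn_--2k_0n_+)\ge n_-\bar d^2/2 .
$$
We have $\bar d\ge\bar\mu/K-\Delta_F$. Replacing $B$ by $\Gamma_1$ in $BNB^{[h]}$ changes the inner product by at most $C\Delta_F(\bar\mu+\Delta_F)$. Thus (4) gives
$$
\langle W,R_h(z)\rangle=(u-z)\gamma(z),\qquad\gamma(z)\ge c\bar\mu^2 .
$$

*Step 2: bias.* For any matrices $P$ and $Q$,
$$
\Gamma_1S^{-1}\Gamma_1^{[h]}=P\Gamma_1^{[h]}+\Gamma_1Q-PSQ+(\Gamma_1-PS)S^{-1}(\Gamma_1^{[h]}-SQ).
$$
The two blocks in (6) are independent, so
$$
\mathbb E\hat R_h(z)-R_h(z)=(\Gamma_1-PS)(S^{-1}-\Omega)(\Gamma_1^{[h]}-SQ).
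$$
The matrix $\Omega^{-1}$ is the Frobenius projection of $\tilde\Gamma_0-zI$ onto a convex set containing $S$. Hence $\|\Omega^{-1}-S\|_F\le\sqrt p\,\Delta_F$. By Weyl's inequality, also $\|\Omega^{-1}-S\|_2\le2\Delta_2$. Moreover,
$$
\Gamma_1-PS=\Gamma_1-B+P(\Omega^{-1}-S),\qquad 
\Gamma_1^{[h]}-SQ=(\Gamma_1-B)^{[h]}+(\Omega^{-1}-S)Q .
$$
So the two outer factors have Frobenius norm at most $C\sqrt p\,\Delta_F$, and the middle factor has spectral norm at most $C\Delta_2$. The bias of $\psi(z)$ is therefore at most $C\Delta_F^2\Delta_2$.

*Step 3: fluctuation.* The process $X(z)=\psi(z)-\mathbb E\psi(z)$ is a sum of a bounded number of terms of the forms
$$
\operatorname{tr}(W^\top M_1FM_2)\qquad\text{and}\qquad\operatorname{tr}(W^\top M_1FM_2F'M_3).
$$
Here $F$ and $F'$ are centered sample autocovariances, or their transposes, from different blocks. The $M_j$ are deterministic functions of $z$ that are bounded and Lipschitz in spectral norm.

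Since $\|W\|_F\le C/\sqrt p$, Lemma 1 bounds the $L^\tau$ norm of a term of the first form by $C\sqrt{\tau/(pT)}$.

For the second form, put $M=M_2F'M_3W^\top M_1$. By Lemma 1, each entry of $M$ has $L^\tau$ norm at most $Cp^{-1}\sqrt{\tau/T}$. Minkowski's inequality in $L^{\tau/2}$ then bounds the $L^\tau$ norm of $\|M\|_F$ by $C\sqrt{\tau/T}$. Applying Lemma 1 to $F$, conditionally on $F'$, bounds the $L^\tau$ norm of the term by $C\tau/T$.

At almost every $z$, the derivative $X'(z)$ has the same structure and obeys the same bounds. Since $\sup_{\mathcal Z}|X|\le|X(0)|+\int_{\mathcal Z}|X'|$, Minkowski's and Markov's inequalities give
$$
\sup_{z\in\mathcal Z}|\langle W,\hat R_h(z)-R_h(z)\rangle|\le C\bar\Delta \tag{14}
$$
with probability at least $1-e^{-\tau}$. Lemma 3 now proves the first claim.

Steps 2 and 3 used only $\|W\|_2\le C/p$, so (14) also holds for $(h,W)=(0,I/p)$. If $\bar\Delta\le c\bar\mu^2$, then $\hat z\in\mathcal Z$. By (4), $|p^{-1}\operatorname{tr}R_0(\hat z)-v|\le C\bar\mu^2|\hat z-u|$, and the second claim follows. ∎

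### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We work on the events of Lemmas 4 and 5.

*The noise variance.* Let $c_*$ be a small constant, chosen after $C_1$ and $\kappa$. If $r_*\ge c_*$, the bound $|\hat u-u|\le K$ suffices.

Otherwise, the index $m$ attaining $r_*$ has $\mu_m^2\ge\delta^2/c_*$. By Lemma 4, $b_{(m)}\ge\mu_m-C\delta\ge\mu_m/2$. Writing $\hat b=b_{(\hat m)}$, we obtain
$$
\zeta_{\hat m}/\hat b^2\le4r_*,\qquad \delta^2\le4c_*\hat b^2 . \tag{15}
$$

Suppose the row contrast is used. Then $\mathcal I_+$ and $\mathcal I_-$ are disjoint, and $|\mathcal I_-|\ge\hat m$. Rows in $\mathcal I_+$ have norm at least $\hat b/K_2$. Rows in $\mathcal I_-$ have norm at most $\kappa\hat b+C\delta\le2\kappa\hat b$. By (10) and (12),
$$
|\psi(z)-(u-z)\gamma(z)|\le C\zeta_{\hat m},\qquad 
\gamma(z)\ge\hat b^2\Big(\frac1{K_3K_2^2}-4K_3\kappa^2\Big)\ge c\hat b^2,
$$
for small $\kappa$. Lemma 3 and (15) give $|\hat u-u|\le Cr_*$.

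Suppose the matrix contrast is used. At least half of the rows then have norm at least $\kappa\hat b/K_2$, so $\bar\mu\ge c\hat b$. Regard $\Gamma=(\Gamma_0,\Gamma_1)$ as one Euclidean vector. Clipping singular values is a Frobenius projection onto a convex set containing $A$. By Lemma 4 and (8), some triple in the pilot list thus has autocovariances $\Gamma^\circ$ with $\|\Gamma^\circ-\Gamma\|_F\le C\sqrt p\,\delta$.

Minimality of the pilot and the union bound give
$$
\|\tilde\Gamma-\Gamma^\circ\|_F^2\le2\langle\hat\Gamma-\Gamma^\circ,\tilde\Gamma-\Gamma^\circ\rangle\le2(\|\Gamma-\Gamma^\circ\|_F+C\lambda)\|\tilde\Gamma-\Gamma^\circ\|_F .
$$
Hence $\Delta_F\le C\delta$, which by (15) meets the condition of Lemma 6 when $c_*$ is small. Also $\Delta_2\le C$, so $\bar\Delta\le C\zeta_p\le C\zeta_{\hat m}$. Lemma 6, applied conditionally on blocks 1 and 2, gives $|\hat u-u|\le Cr_*$.

*The other variances.* Averaging (10), and using (12) with $M=I/p$, gives
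$$
|\hat v-v|\le C(\zeta_p+\bar\mu^2r_*).
$$
This is at most $C\min(r_*,\zeta_1)$, by (7) and because $\zeta_p\le r_*$. The bound for $\hat w$ follows.

*The transition matrix.* The bound in $\|\cdot\|_{r,2}$ follows from (11). Each row $\hat a_i$ of $\hat A$ is $s$-sparse, so (9) gives
$$
\|\hat a_i-a_i\|_1\le\sqrt{2s}\,(\|\hat a_i-a_i\|_2+\delta)+s\lambda .
$$
This proves the bound in $\|\cdot\|_{l_\infty}$.

For the entrywise bound, let $G(M)=\Gamma_1-M\Gamma_0-\Gamma_2M^\top+M\Gamma_1M^\top$, the mean of $\hat G(M)$ at fixed $M$. Put $D=A-\hat A$. From $\Sigma-A\Sigma A^\top=wI$ we get $G(\hat A)=-u\hat A+wD+DA\Sigma D^\top$. Therefore
$$
\hat G(\hat A)+\hat v\hat A=wA+(\hat v-v)\hat A+DA\Sigma D^\top+\{\hat G(\hat A)-G(\hat A)\}. \tag{16}
$$
Entry $(i,j)$ of the last term depends on $\hat A$ only through rows $i$ and $j$. The union bound over pairs of candidates bounds it by $C\lambda$. The two middle terms have entries at most $C\mu_1r_*$ and $C(\delta+\mu_1r_*)^2$. Finally, $|w/\hat w-1|\,\|A\|_{\max}\le C\mu_1r_*$. Dividing (16) by $\hat w$ completes the proof. ∎

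*Proof of Theorem 2.* Here $\mu_1\ge\bar\mu\ge a_0$ and $s\lambda\le1$, so $r_*\le C\lambda$. By Theorem 1, $\|\hat A^d-A\|_{\max}\le C_2\lambda$ when $C_2$ is large.

After thresholding, the error matrix is supported on the support of $A$, with entries at most $2C_2\lambda$. Its Frobenius and spectral norms are thus at most $C\sqrt{ps}\,\lambda$ and $Cs\lambda$. Clipping singular values does not increase the first error and at most doubles the second.

By (8), $\Delta_F\le C\delta$ and $\Delta_2\le Cs\lambda$. Hence $\Delta_F^2\Delta_2\le Cs^2\lambda^3\le C/T$. Both claims of Lemma 6 now apply, conditionally on blocks 1 to 4. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* For $c\le2/K^2$ we have $\Theta'\in\mathcal P(s)$. In the series for the autocovariances, the terms of degree zero and one in $A$ agree under the two parameters. So
$$
\Gamma_h(\Theta)-\Gamma_h(\Theta')=w\sum_{k\ge0:\ h+2k\ge2}\{1-(1+\vartheta)^{1-h-2k}\}A^{h+k}(A^\top)^k .
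$$
Each product contains $AA^\top$ or $A^2$ as a factor, and $\|A^2\|_F^2=\langle A^\top A,AA^\top\rangle\le\|AA^\top\|_F^2$. Grouping the terms by $j=h+2k$ gives
$$
\sum_{h\ge0}\|\Gamma_h(\Theta)-\Gamma_h(\Theta')\|_F\le w\vartheta\|AA^\top\|_F\sum_{j\ge2}j^2\rho^{j-2}.
$$
The two stacked covariance matrices therefore differ by at most $C\sqrt T\vartheta\|AA^\top\|_F$ in Frobenius norm. Their eigenvalues are bounded above and below, so the Kullback–Leibler divergence is at most $CT\vartheta^2\|AA^\top\|_F^2$. Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorems 1 and 2 and (7), with $\tau$ a large constant. Here $L\asymp\log p$ and $\delta^2\le C\omega$.

For the lower bounds we use Le Cam's argument. Suppose the law under one parameter is within total variation distance $1/4$ of a mixture of laws whose parameters all lie at distance at least $d$ from it. Then the minimax error is at least $d/2$.

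*Step 1: two points.* Apply Proposition 1 with $u=w=1$.

For (i), let $A$ be diagonal with $m$ entries equal to $2a$ and the rest zero. This gives the lower bound $c\min\{1,a^{-2}(mT)^{-1/2}\}$.

For (iii), the choice $A=2a_0I$ gives $c(pT)^{-1/2}$.

For (ii), let $A$ have one nonzero row, of norm $2\max(a,T^{-1/4})$. A row with one nonzero entry gives $c\min(T^{-1/4},T^{-1/2}/a)$ in the first two norms. A row with $s$ equal entries gives $\sqrt s$ times this in the third.

*Step 2: a hidden perturbation.* The device of hiding a sparse signal in a variance comes from sparse regression (Cai and Guo, 2017; Verzelen and Gassiat, 2018). Split the coordinates into $m$ targets, $m$ main sources, and the remaining spare sources. Only target rows of $A$ are nonzero, and they load only on sources.

Let $0<\nu\le b\le\rho/4$. Let $V$ satisfy $VV^\top=\nu^2I_m$, with columns indexed by the spare sources. Set $u=1-w$, and list the loadings on the main and spare sources as
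$$
\begin{aligned}
\Theta_0&:\quad w=1/4,&&\text{loadings }w^{-1}[\,bI_m,\ 0\,],\\
\Theta_V&:\quad w=(b^2+\nu^2)/(4b^2),&&\text{loadings }w^{-1}[\,bI_m,\ V\,].
\end{aligned}
$$
In both cases the target rows are orthogonal, with a common norm in $[2\sqrt2\,b,4b]$. So both parameters lie in $\mathcal P_0$. Their variances differ by $\nu^2/(4b^2)$. Their main loadings differ by at least $2\nu^2/b$, and their spare loadings by at least $2|V_{ij}|$.

Group the sources observed at time $t$ with the targets observed at time $t+1$. For $t=0,\dots,T$ these groups are i.i.d., and together they contain the data. Put $n=T+1$.

Within a group, subtract $b$ times the main sources from the targets, and divide by $\sigma=(1+3b^2)^{1/2}$. Under $\Theta_0$, the transformed group is standard normal. Under $\Theta_V$, the only change is a cross-covariance $V/\sigma$ between the transformed targets and the spare sources.

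Let $f_E$ denote the $N(0,I+E)$ density. When $\|E\|_2,\|E'\|_2<1$, direct integration gives $\int f_Ef_{E'}/f_0=\det(I-EE')^{-1/2}$. For any prior on $V$, with $V'$ an independent copy, the mixture therefore satisfies
$$
1+\chi^2=\mathbb E\det(I_m-VV'^\top/\sigma^2)^{-n}. \tag{17}
$$
It suffices to show $\chi^2\le1/4$.

*Step 3: a sparse prior.* Put $k=s-1$ and $N=\lfloor p/(2mk)\rfloor$. Give each target its own $k$ disjoint groups of $N$ spare sources. In each group, place the value $\nu/\sqrt k$ at one uniformly chosen position.

Then $VV'^\top$ is diagonal with entries $\nu^2J_i/k$, where the $J_i$ are independent $\mathrm{Bin}(k,1/N)$ variables. Take $\nu^2=c_1k\log p/(2n)$ and $b=\max(a,\nu)$, so that all parameters lie in $\mathcal P(s,m,a)$. Using $(1-x)^{-n}\le e^{2nx}$ for $0\le x\le1/2$, (17) gives
$$
1+\chi^2\le(1+p^{c_1}/N)^{mk}\le\exp(4m^2k^2p^{c_1-1})\le\exp(4p^{-c_1}).
$$
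This is at most $5/4$, because the assumptions force $p$ to be large.

The variance separation is at least $c\min\{1,s\log p/(Ta^2)\}$. With Step 1, this proves (i).

For $m=1$, the separations in the three matrix norms are at least
$$
c\{\nu/\sqrt k+\min(\nu,\nu^2/a)\},\qquad c\nu,\qquad c\sqrt k\,\nu .
$$
Since $\omega\le C\min(T^{-1/4},T^{-1/2}/a)+C\min(\nu,\nu^2/a)$, these bounds and Step 1 prove (ii).

*Step 4: a permutation prior.* For $m\le p/3$, let $V$ be $\nu$ times a uniform permutation matrix on $m$ spare sources, with $\nu^2=1/(100n)$. Put $x=\nu^2/\sigma^2$ and $q_l=(1-x^l)^{-n}$.

The right side of (17) is the expectation $E_m$ of the product of the $q_l$ over the cycle lengths $l$ of a uniform permutation. The cycle index formula for the symmetric group states that
$$
\sum_{m\ge0}E_mz^m=\exp\Big(\sum_{l\ge1}\frac{q_lz^l}l\Big)=\frac1{1-z}\exp\Big(\sum_{l\ge1}\frac{(q_l-1)z^l}l\Big).
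$$
The last exponential has nonnegative coefficients, and $E_m$ is a partial sum of them. Since $q_l-1\le4nx^l$, we get $E_m\le e^{8nx}<5/4$.

Now take $m=\lfloor p/3\rfloor$ and $b=a_0$. All parameters then lie in $\mathcal Q(2,a_0)$, and the variance separation is $c/T$. With Step 1, this proves (iii). ∎

### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We have $s\lambda\to0$, so eventually $\zeta_1\le2\lambda$. With $D=A-\hat A$, Theorem 1 and (7) give
$$
\|D\|_{r,2}\le C\sqrt\lambda,\qquad\|D\|_{l_\infty}\le C\sqrt{s\lambda},\qquad|\hat v-v|\le C\lambda .
$$
Identity (16) is algebraic, so it also holds for the whole series. We bound its terms in turn.

Put $\xi_t=y_{t+1}-Ay_t$. Let $E_1,E_2,E_3$ be the centered averages of $y_{t+1}\xi_t^\top$, $\xi_{t+1}y_t^\top$ and $y_{t+1}y_t^\top$. Then
$$
\hat G(\hat A)-G(\hat A)=\hat G(A)+uA+DE_1+E_2D^\top+DE_3D^\top .
$$
By the union bound, the entries of $E_1,E_2,E_3$ and $\hat G(A)+uA$ are at most $C\lambda$. The last three terms therefore have entries at most $C\sqrt s\,\lambda^{3/2}$.

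Next,
$$
\|DA\Sigma D^\top\|_{\max}\le C\|D\|_{r,2}\min(\|D\|_{r,2},\ \mu_1\|D\|_{l_\infty}).
$$
If $\mu_1r_*\le\delta$, this is at most $C\delta^2$. Otherwise it is at most $C\sqrt s\,\mu_1^3r_*^2\le C\sqrt s\,\zeta_1^{3/2}$, by (7). Both bounds are $O(\sqrt s\,\lambda^{3/2})$.

The remaining terms in the numerator of $H_{ij}$ sum to
$$
(w+\hat v-v)(A_{ij}-A_{0,ij})+(w-\hat w+\hat v-v)A_{0,ij}-(\hat v-v)D_{ij}.
$$
The second of these is $o\{(TL)^{-1/2}\}$ by condition (b), and the third is $O(\lambda^{3/2})$. By condition (a), $\sqrt s\,\lambda^{3/2}=o\{(TL)^{-1/2}\}$.

It remains to treat the denominator. Since $u\le v$, we have $\sigma_{ij}^2\ge v^2$. In $\sigma_{ij}^2$, every explicit occurrence of $u$ multiplies an expression at least quadratic in the rows of $A$. Thus
$$
|\hat\sigma_{ij}^2-\sigma_{ij}^2|\le C(|\hat v-v|+\mu_1^2r_*+\|D\|_{r,2})\le C\sqrt\lambda .
$$
Since $\max|H^\circ_{ij}|\le C\sqrt L$ and $\sqrt{\lambda L}=o(L^{-1/2})$, the expansion follows. ∎

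*Proof of Theorem 5.* The series $\xi_t$ has covariance $vI+uAA^\top$ at lag zero, $-uA$ at lag one, and zero beyond. Isserlis' formula gives $\operatorname{Var}H^\circ_{ij}=1+O(1/n)$. As in Lemma 1, $H_{ij}^\circ=\sum_l\nu_l(X_l^2-1)$ with $\|\nu\|_\infty\le C/\sqrt n$. Its cumulant of order $k\ge3$ is therefore at most $k!\,(C/\sqrt n)^{k-2}$ in magnitude.

We use the following consequence of Saulis and Statulevičius (1991, Lemma 2.3). Suppose a standardized variable has cumulants bounded by $k!\,\Delta^{2-k}$ for all $k\ge3$, where $\Delta\to\infty$. Then each of its tails at $z$ equals $\{1+o(1)\}\{1-\Phi(z)\}$, uniformly for $0\le z=o(\Delta^{1/3})$.

As $L^3=o(T)$, this range includes $z\le C\sqrt L$. For such $z$, a shift of size $o(L^{-1/2})$ changes a normal tail by a factor $1+o(1)$. Let $\mathcal E$ be the event of Theorem 4. For every true hypothesis we obtain
$$
\mathbb P(\mathcal E,\ \pi_{ij}\le t)\le\{1+o(1)\}\,t,\qquad\text{uniformly for }t_0\le t\le1. \tag{18}
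$$
Summing (18) over $\mathcal S$ at $t=\alpha/|\mathcal S|$ proves (i).

For (ii), the critical value is $\{1+o(1)\}\sqrt{2\log|\mathcal S|}$. At the maximizing entry, the shift in Theorem 4 has magnitude at least $\{c_2+o(1)\}\sqrt{\log|\mathcal S|}$, while $H_{ij}^\circ=O_p(1)$.

For (iii), we follow Benjamini and Yekutieli (2001). Let $f(t)=1/k$, where $k\le|\mathcal S|$ is the smallest positive integer with $t\le kt_0$. Let $f(t)=0$ if there is no such integer. A rejected true hypothesis contributes $1/\hat k\le f(\pi_{ij})$ to the false discovery proportion. The function $f$ is a nonnegative combination of the indicators of the intervals $[0,kt_0]$. So (18) gives
$$
\mathbb E\{f(\pi_{ij})\mathbf 1_{\mathcal E}\}\le\{1+o(1)\}\int_0^1f(t)\,dt=\{1+o(1)\}\,\alpha/|\mathcal S| .
$$
Summing over the true hypotheses and adding $\mathbb P(\mathcal E^c)=o(1)$ completes the proof. ∎
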